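# Sparse initial bases for Householder orthogonalization with a non-standard inner product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Householder orthogonalization in a $B$-inner product needs an initial orthonormal basis, whose span may be chosen freely. We ask how many vectors this basis can have if $B$ is sparse and each vector has at most $s$ nonzero entries. Cholesky factorization of a principal submatrix gives $n-\phi_s$ vectors, where $\phi_s$ is the least number of vertices whose deletion splits the graph of $B$ into components of size at most $s$. We prove that, in the worst case over all $B$ with a given chordal graph, no construction gives more. For finite element graphs in which neighboring elements share an unknown that belongs to no third element, the loss $\phi_s$ is optimal up to a factor that depends only on an overlap parameter. This factor is an absolute constant for all line graphs. Both results also hold for nearly orthonormal vectors. For the $3^d$-point stencil with $d\ge2$ and $s$ at most a small multiple of $n$, the worst-case loss has order $n/s^{1/d}$, and it already occurs at condition number $O(s^{2/d})$.

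## 1 Introduction

Let $B\in\mathbb F^{n\times n}$ be Hermitian positive definite, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. To orthogonalize $k$ vectors in the $B$-inner product by Householder reflections, one needs a target for the reflections. This is a matrix $U\in\mathbb F^{n\times k}$ with
$$U^{\mathsf H}BU=I_k,\tag{1}$$
which we call an *initial basis*.

This form of Householder's method was introduced by Trefethen [22] for $L^2[a,b]$. Shao [21] made it practical for the $B$-inner product by observing that the span of $U$ is arbitrary. One may therefore invert the Cholesky factor of a $k\times k$ principal submatrix of $B$. The two-stage algorithm of He and Shao [11] uses the same device.

When $B$ is diagonal, the columns of $U$ can be multiples of coordinate vectors, as in the classical algorithm. For a sparse $B$ it is natural to allow a few more entries. We call a vector *$s$-sparse* if it has at most $s$ nonzero entries, and ask the following question.

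> How many $s$-sparse columns can an initial basis have? Can the freedom in its span be used better than by choosing a principal submatrix?

The question matters when $k$ is a sizeable fraction of $n$, since $U$ must be stored and is applied at every step.

Let $G$ be the graph of $B$. Let $\phi_s(G)$ be the least number of vertices whose deletion leaves components with at most $s$ vertices each. Principal submatrices supply $n-\phi_s(G)$ columns. Condition (1), however, imposes no triangular structure. The supports may overlap, be disconnected, and depend on the entries of $B$. Even for a dense $B$, counting equations and unknowns leaves room for $2s-1$ columns, whereas a principal submatrix gives $s$.

Earlier work on sparse factors falls into two classes. The first concerns triangular factors. Lower bounds for elimination on a mesh go back to George [10] and to Hoffman, Martin and Rose [12], and the fill of inverse Cholesky factors is studied in [3, 5].

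The second class allows arbitrary factors. Kumar and Volk [19] used subspaces without sparse vectors to obtain explicit dense matrices whose symmetric factorizations need $\Omega(n^2)$ nonzeros. Kelner, Koehler, Meka and Rohatgi [17] used nearly singular sparse matrices to rule out preconditioners for the Lasso. Their bound for a general graph is the $1/20$th power of its treewidth. We borrow from these works the idea of a null space that contains only dense vectors.

In coding theory, a vertex deletion argument bounds the dimension of a code with local checks [4], and Baspin [2] showed that this bound is tight in Euclidean space. None of these works treats $B$-orthonormal vectors with a free span, or matches $\phi_s(G)$ on a general class of prescribed graphs.

In this paper we measure a graph by its *deficiency*: the number of columns by which the best $s$-sparse initial basis falls short of $n$, for the worst $B$ with that graph. We prove three results.

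- For every chordal graph and every $s$, the deficiency equals $\phi_s(G)$ (Theorem 4). This covers band matrices and all filled sparsity patterns.
- For every graph with an *element structure of width $t$*, defined in Section 4, the deficiency lies between $\phi_s(G)/(110t)$ and $\phi_s(G)$ (Theorem 8). All line graphs have $t=1$, and Lagrange triangles of degree at least two have $t=3$. No bound on vertex degrees is needed.
- For the $3^d$-point stencil with $d\ge2$ and $s\le c_dn$, the deficiency has order $n/s^{1/d}$, and it is attained with $\kappa_2(B)=O(s^{2/d})$ (Theorem 10).

All three results survive if (1) is relaxed to $I\preceq U^{\mathsf H}BU\preceq\omega I$ for any fixed $\omega$. For $\omega\ge2$, the order of the condition number in the third result is optimal (Theorem 11). These are worst-case statements, and the hard matrices depend on $s$ and $\omega$.

Section 2 gives the construction and reduces its optimality to a problem on null spaces. Sections 3 and 4 solve this problem for chordal graphs and for finite element graphs. Section 5 examines the role of conditioning, and Section 6 lists what remains open.

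## 2 Sparse initial bases

Let $G$ be a graph on a set $V$ of $n$ vertices, which we also call *unknowns*, and let $s\ge1$ be an integer. A matrix *conforms to* $G$ if its $(v,w)$ entry vanishes whenever $v$ and $w$ are distinct and nonadjacent. We write $\mathcal P(G)$ for the set of positive definite matrices that conform to $G$. A set $S\subseteq V$ is *connected* if the induced subgraph $G[S]$ is connected.

For $\omega\ge1$, let $k_s(B,\omega)$ be the largest $k$ for which some $U\in\mathbb F^{n\times k}$ with $s$-sparse columns satisfies
$$I_k\preceq U^{\mathsf H}BU\preceq\omega I_k.\tag{2}$$
The case $\omega=1$ is (1). The deficiency is
$$\operatorname{def}_s(G,\omega)=n-\min_{B\in\mathcal P(G)}k_s(B,\omega).$$

### 2.1 Construction from principal submatrices

Algorithm 1 is the construction of [21, Algorithm 3], applied to a block diagonal principal submatrix. Here $E_J$ consists of the columns of $I_n$ indexed by $J$.

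> **Algorithm 1** (Sparse initial basis)
>
> **Input:** $B\in\mathcal P(G)$, and $D\subseteq V$ such that every component of $G-D$ has at most $s$ vertices.
>
> **Output:** $U\in\mathbb F^{n\times(n-|D|)}$ with $s$-sparse columns, satisfying (1).
>
> For each component $J$ of $G-D$:
> 1. Compute the Cholesky factorization $E_J^{\mathsf H}BE_J=R_J^{\mathsf H}R_J$.
> 2. Append the columns of $E_JR_J^{-1}$ to $U$.

Columns from different components are $B$-orthogonal because no edge joins their supports. Given $D$, the cost is $O(ns^2)$ operations. In particular, $\operatorname{def}_s(G,\omega)\le\phi_s(G)$.

### 2.2 Witnesses

A *witness* is a real symmetric positive semidefinite matrix that conforms to $G$ and has no nonzero $s$-sparse null vector. Separating real and imaginary parts shows that the last condition is the same over both fields. Let $\psi_s(G)$ be the largest nullity of a witness.

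**Lemma 1.** *Let $A$ be a witness of nullity $r$, and let $\omega\ge1$. Then $k_s(B,\omega)\le n-r$ for all $B\in\mathcal P(G)$ sufficiently close to $A$. Consequently,*
$$\psi_s(G)\le\operatorname{def}_s(G,\omega)\le\phi_s(G).\tag{3}$$

*Proof.* Let $\gamma>0$ be the minimum of $x^{\mathsf H}Ax$ over $s$-sparse vectors with $\|x\|_2=1$. Put $\tau=\gamma/(4n\omega)$, and assume $\|B-A\|_2\le\tau$.

Suppose that $U$ has $s$-sparse columns and satisfies (2). Each column $u$ obeys $\frac\gamma2\|u\|_2^2\le u^{\mathsf H}Bu\le\omega$, so $\|U\|_2^2\le2n\omega/\gamma$. If $k>n-r$, there is a unit vector $c$ with $AUc=0$. This gives the contradiction
$$1\le c^{\mathsf H}U^{\mathsf H}BUc\le\tau\|U\|_2^2\le\tfrac12 .$$
Taking $B=A+\tau I$ proves the first inequality in (3). ∎

The hard matrices thus contain a nonempty open subset of $\mathcal P(G)$, and do not rely on accidental zeros. The next two lemmas provide witnesses.

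**Lemma 2.** *(a) If $V_1,\dots,V_p\subseteq V$ are disjoint, then $\psi_s(G)\ge\sum_i\psi_s(G[V_i])$.*

*(b) Every graph satisfies $\psi_s(G)\ge\phi_s(G)/(s+1)$. In particular, $\phi_s(G)\ge1$ implies $\psi_s(G)\ge1$.*

*Proof.* For (a), form the direct sum of witnesses on the sets $V_i$ and an identity matrix on the remaining vertices.

For (b), note that the Laplacian of a connected graph with $s+1$ vertices is a witness of nullity one. Take a maximal family of disjoint connected sets with $s+1$ vertices each. Deleting their union leaves no component with more than $s$ vertices. Now apply (a). ∎

**Lemma 3.** *Let $C_1,\dots,C_p$ be cliques of $G$, with repetitions allowed. If every connected set $S$ with $|S|\le s$ meets at least $|S|$ of them, then $\psi_s(G)\ge n-p$.*

*Proof.* A clique meets at most one component of $G[S]$. The hypothesis therefore extends to all sets with at most $s$ vertices.

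Let $M$ be a $p\times n$ matrix whose $i$th row has independent variables in the positions $C_i$ and zeros elsewhere. By Hall's theorem, any set $S$ of at most $s$ columns contains an $|S|\times|S|$ minor that is a nonzero polynomial. Choose real values at which none of these finitely many polynomials vanishes. Then $M$ has no nonzero $s$-sparse null vector. Since each $C_i$ is a clique, $M^\top M$ conforms to $G$. It is a witness of nullity at least $n-p$. ∎

## 3 Chordal graphs

A graph $G$ is chordal if and only if there are a tree $\Gamma$ and subtrees $T_v$, $v\in V$, such that distinct $v$ and $w$ are adjacent exactly when $T_v$ and $T_w$ share a node [9]. Each node $a$ of $\Gamma$ then defines a clique
$$C_a=\{v: a\in T_v\}.\tag{4}$$
For a connected set $S$, the union $T_S=\bigcup_{v\in S}T_v$ is a subtree, and $C_a$ meets $S$ exactly when $a\in T_S$. For any function $\mu$ on the nodes we write $\mu(Y)=\sum_{a\in Y}\mu_a$.

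**Theorem 4.** *If $G$ is chordal, then $\operatorname{def}_s(G,\omega)=\psi_s(G)=\phi_s(G)$ for all $s\ge1$ and $\omega\ge1$.*

*Proof.* We adapt Frank's greedy method for weighted stable sets [8]. Call $S$ *admissible* if it is nonempty and connected, and $|S|\le s$. Root $\Gamma$, and call the node of a subtree nearest to the root its *top*.

Visit the nodes, children before parents. At the node $a$, let $\mu_a$ be the least nonnegative integer such that $\mu(T_S)\ge|S|$ for every admissible $S$ whose subtree $T_S$ has top $a$. If $\mu_a>0$, fix one such set $S_a$ with $\mu(T_{S_a})=|S_a|$. Lemma 3, applied with $\mu_a$ copies of each $C_a$, gives $\psi_s(G)\ge n-\mu(\Gamma)$.

Now visit the nodes, parents before children. Select $S_a$ if $\mu_a>0$ and $a$ lies in no previously selected subtree. If two subtrees of a rooted tree intersect, then the top of one lies in the other. The selected subtrees are therefore disjoint. They also cover every node with $\mu_a>0$.

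It follows that the selected sets are disjoint and mutually nonadjacent, and that their sizes sum to $\mu(\Gamma)$. Deleting all other vertices shows that $\phi_s(G)\le n-\mu(\Gamma)\le\psi_s(G)$. The claim follows from (3). ∎

For example, consider matrices of half-bandwidth $b\ge1$. Any $s+1$ indices among $s+b$ consecutive ones form a connected set. It is therefore optimal to keep $s$ indices and delete $b$ indices in turn. The largest $s$-sparse initial basis that exists for every such matrix has exactly
$$s\Bigl\lfloor\frac n{s+b}\Bigr\rfloor+\min\{s,\ n\bmod(s+b)\}$$
columns. For dense matrices this number is $\min\{s,n\}$.

## 4 Finite element graphs

### 4.1 Element structures

The graph of a mesh is usually far from chordal. It does have a representation like that of Section 3, with the tree replaced by the adjacency graph of the elements.

An *element structure of width $t\ge1$* for $G$ consists of a loopless multigraph $\Gamma$ and nonempty subtrees $T_v$ of $\Gamma$, $v\in V$, with the following properties.

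- (E1) Distinct unknowns $v$ and $w$ are adjacent exactly when $T_v$ and $T_w$ share a node.
- (E2) For each edge $e$ of $\Gamma$ there is an unknown $v_e$ whose tree consists of $e$ and its two ends.
- (E3) Each edge of $\Gamma$ belongs to at most $t$ of the trees $T_v$.

The nodes of $\Gamma$ are the elements, and the clique (4) lists the unknowns of element $a$.

If every unknown belongs to at most two elements, we join two elements by one edge for each unknown they share. This gives $t=1$. The case includes Crouzeix–Raviart and Raviart–Thomas elements, and all line graphs.

Next consider Lagrange elements of degree at least two on a conforming triangulation of a Lipschitz polygon. We take one edge of $\Gamma$ for each unknown interior to a side shared by two triangles. The tree of a mesh vertex is a path through the triangles around it. A side has two endpoints, so $t=3$.

Let $N$ be the node set of $\Gamma$. For $Y\subseteq N$, let $\partial Y$ be the set of edges with exactly one end in $Y$. We call it a *cut*, with *sides* $Y$ and $N\setminus Y$, if both sets are nonempty. Put
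$$V(Y)=\{v:\text{all nodes of }T_v\text{ lie in }Y\},\qquad \phi(Y)=\phi_s\bigl(G[V(Y)]\bigr).$$
The function $\phi$ is monotone under inclusion. The subgraph $\Gamma[Y]$ carries an element structure of width $t$ for $G[V(Y)]$. By (E3), at most $t|\partial Y|$ trees meet $Y$ without being contained in it.

### 4.2 Weights and shares

To apply Lemma 3, we need many fewer than $n$ cliques. We shall let each unknown contribute one unit to its elements, and then take away a total weight proportional to $\phi_s(G)$.

The first step is to decide where weight can be taken away. The proof uses a random-order rounding that is standard in graph partitioning; see, e.g., [1].

**Lemma 5.** *There is a function $z\ge0$ on $N$ such that $z(N)\ge\phi_s(G)/t$ and*
$$z(Y)\le|\partial Y|+\phi(Y)\qquad\text{for all }Y\subseteq N.\tag{5}$$

*Proof.* Maximize $z(N)$ subject to $z\ge0$ and (5). By linear programming duality, there are numbers $\lambda_Y\ge0$ such that
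$$\sum_{Y\ni a}\lambda_Y\ge1\quad(a\in N),\qquad \sum_Y\lambda_Y\bigl(|\partial Y|+\phi(Y)\bigr)=z(N).$$
For each $Y$, fix an optimal deletion set $D_Y$ for $G[V(Y)]$, so that $|D_Y|=\phi(Y)$.

Give each $Y$ with $\lambda_Y>0$ an independent exponential arrival time of rate $\lambda_Y$. Let $Y(v)$ be the earliest set that meets $T_v$. The total rate of the sets meeting $T_v$ is at least one, so $\Pr[Y(v)=Y]\le\lambda_Y$.

Keep $v$ if $v\in V(Y(v))\setminus D_{Y(v)}$, and delete it otherwise. The expected number of deleted unknowns is at most
$$\sum_Y\lambda_Y\bigl(t|\partial Y|+\phi(Y)\bigr)\le t\,z(N).$$
If two kept unknowns $v$ and $w$ are adjacent, then $Y(v)$ meets $T_w$ and $Y(w)$ meets $T_v$. Hence $Y(v)=Y(w)$. Every remaining component thus lies in a single set $V(Y)\setminus D_Y$, and has at most $s$ vertices. Therefore $\phi_s(G)\le t\,z(N)$. ∎

The numbers of cliques in Lemma 3 must be integers. We achieve this by dividing the unit of each unknown $v_e$ between the two ends of $e$. A *system of shares* assigns a number $g(e,a)\in[0,1]$ to each edge $e$ and each of its ends $a$, so that the two shares of every edge sum to one. A set of nodes is *connected* if it induces a connected subgraph of $\Gamma$.

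**Lemma 6.** *Let $\Gamma$ be connected. Let $w\ge0$ be a function on $N$ such that $w(N)$ is a positive integer. Assume that every cut with at most two edges has a side $Y$ with $w(Y)\le1/27$. Then there is a system of shares with the following properties.*

*(a) For each node $a$, the number $\sum_{e\ni a}g(e,a)-w_a$ is an integer.*

*(b) For each connected $Y\subseteq N$, all but at most one of the edges in $\partial Y$ give a share of at least $1/54$ to their end in $Y$.*

The proof comes from the theory of nowhere-zero flows and is given in the Appendix.

### 4.3 A lower bound on the deficiency

We first treat structures in which small cuts separate nothing of importance.

**Lemma 7.** *Let $G$ have an element structure of width $t$ with $\Gamma$ connected. Assume that every cut with at most two edges has a side $Y$ with $\phi(Y)=0$. Then $\psi_s(G)\ge\lfloor\phi_s(G)/(54t)\rfloor$.*

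*Proof.* Let $r=\lfloor\phi_s(G)/(54t)\rfloor$, and assume $r\ge1$. Scaling the function of Lemma 5 gives $w\ge0$ with
$$w(N)=r,\qquad w(Y)\le\frac{|\partial Y|+\phi(Y)}{54}\quad(Y\subseteq N).\tag{6}$$
The assumption on cuts and (6) show that Lemma 6 applies. Let $g$ be the resulting system of shares.

Assign each unknown that is not one of the $v_e$ to some node of its tree. Let $\nu_a$ be the number of unknowns assigned to $a$, and put
$$\mu_a=\nu_a+\sum_{e\ni a}g(e,a)-w_a .$$
These numbers are integers, and $\mu(N)=n-r$.

Let $Y$ be connected, and let $S\subseteq V(Y)$ with $|S|\le s$. Then $\phi(Y)\le|V(Y)|-|S|$. Each unknown in $V(Y)$ contributes its whole unit to $Y$. By Lemma 6(b), the edges of $\partial Y$ contribute at least $(|\partial Y|-1)/54$ more. Hence (6) gives
$$\mu(Y)\ge|V(Y)|+\frac{|\partial Y|-1}{54}-\frac{|\partial Y|+|V(Y)|-|S|}{54}\ge|S|-\frac1{54}.$$
Since $\mu(Y)$ is an integer, $\mu(Y)\ge|S|$.

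The choice $Y=\{a\}$, $S=\emptyset$ shows that $\mu_a\ge0$. Take $\mu_a$ copies of each clique $C_a$. For a connected set $S$ with $|S|\le s$, let $Y$ be the node set of $\bigcup_{v\in S}T_v$. This set is connected, $S\subseteq V(Y)$, and $S$ meets exactly $\mu(Y)\ge|S|$ of the chosen cliques. Lemma 3 yields $\psi_s(G)\ge r$. ∎

**Theorem 8.** *If $G$ has an element structure of width $t$, then for all $s\ge1$ and $\omega\ge1$,*
$$\frac{\phi_s(G)}{110\,t}\le\psi_s(G)\le\operatorname{def}_s(G,\omega)\le\phi_s(G).$$

*Proof.* By (3), only the first inequality needs proof. Call $Y\subseteq N$ *large* if $\phi(Y)\ge1$. We may assume that $N$ is large.

Start from the partition $\{N\}$. As long as some part can be split into two large sets joined by at most two edges, split it. We end with large parts $N_1,\dots,N_p$, and at most $2(p-1)$ edges join different parts. Deleting the unknowns whose trees use these edges gives
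$$\phi_s(G)\le2t(p-1)+\sum_{i=1}^p\phi(N_i).$$

Since $N_i$ cannot be split, $\Gamma[N_i]$ has exactly one large component $N_i'$, and $\phi(N_i')=\phi(N_i)$. For the same reason, every cut of $\Gamma[N_i']$ with at most two edges has a side that is not large.

Put $\psi_i=\psi_s(G[V(N_i')])$. Lemma 2(b) gives $\psi_i\ge1$, and Lemma 7 gives
$$\phi(N_i)<54t(\psi_i+1)\le108t\,\psi_i .$$
Thus $\phi_s(G)\le110t\sum_i\psi_i\le110t\,\psi_s(G)$ by Lemma 2(a). ∎

The same value of $s$ appears on both sides of Theorem 8. The constant does not depend on the size, shape or grading of the mesh.

The theorem also shows that extra entries may help very little. Let $\Gamma$ be a $3$-regular graph with $n$ edges in which $|\partial Y|\ge\eta|Y|$ whenever $Y$ contains at most half of the nodes. Let $G$ be its line graph. Matrices in $\mathcal P(G)$ have at most five nonzeros per row, so Algorithm 1 provides at least $n/5$ columns with $s=1$.

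Now let $s\le n/3-1$. A connected subgraph of $\Gamma$ with at most $s$ edges contains at most half of the nodes. Summing $|\partial Y|\ge\eta|Y|$ over the components left after a deletion gives $\phi_s(G)\ge\eta n/3$. For some $B$, the basis therefore cannot have more than $(1-\eta/330)n$ columns, even though each column may be almost one third full.

## 5 The role of conditioning

Lemma 1 gives no useful bound on the condition number of the hard matrices. For regular meshes we can find the right order.

Let $d\ge2$ and $[m]=\{1,\dots,m\}$. Let $G_{m,d}$ be the graph on $[m]^d$ in which distinct points are adjacent if all their coordinates differ by at most one. This is the $3^d$-point stencil of multilinear elements, with $n=m^d$.

### 5.1 A witness with well-spread null vectors

We use two known facts.

1. (Kashin [16]) There is an absolute constant $c_0\in(0,1]$ such that, for every $h$, some orthogonal $O\in\mathbb R^{h\times h}$ satisfies $\|x\|_1+\|Ox\|_1\ge c_0\sqrt h\,\|x\|_2$ for all $x\in\mathbb R^h$.
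2. (Sameh and Kuck [20]) For $h\ge2$, every real $h\times h$ matrix can be triangularized by $2h-3$ rounds of disjoint rotations of adjacent rows. In particular, every real orthogonal matrix of order $h$ is a product of $2h$ tridiagonal orthogonal matrices.

The following lemma combines them with the tensor product argument of Indyk and Szarek [13] and with Kitaev's clock construction [18].

**Lemma 9.** *There is $\gamma\in(0,1)$, depending only on $d$, with the following property. For every $h\ge2$ and $L=3\cdot2^{d-1}h$, there is a real positive semidefinite matrix $A_0$ on the box $[h]^{d-1}\times[L]$ that conforms to the stencil and satisfies*
$$\|A_0\|_2\le4,\qquad \dim\ker A_0=h^{d-1},\qquad \operatorname{tr}A_0^\dagger\le\tfrac12h^{d-1}L^2 .$$
*Moreover, for every null vector $x$ and every set $S$ of at most $\gamma^2h^d$ points, the restriction of $x$ to the complement of $S$ satisfies*
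$$\|x_{S^c}\|_2\ge\gamma\|x\|_2.\tag{7}$$

*Proof.* Put $p=d-1$. Suppose that two real matrices satisfy $\|Fx\|_1\ge\alpha\|x\|_2$ and $\|F'x\|_1\ge\alpha'\|x\|_2$ for all real $x$. For a real matrix $X$, the triangle inequality gives
$$\sum_{i,j}\bigl|(FXF'^\top)_{ij}\bigr|\ge\alpha'\sum_i\|(FX)_{i,:}\|_2\ge\alpha'\Bigl(\sum_j\|FX_{:,j}\|_1^2\Bigr)^{1/2}\ge\alpha\alpha'\|X\|_{\mathsf F}.$$
Apply this repeatedly to the matrix obtained by stacking $I_h$ and Kashin's matrix $O$. With $O_\sigma=O^{\sigma_1}\otimes\dots\otimes O^{\sigma_p}$, we get
$$\sum_{\sigma\in\{0,1\}^p}\|O_\sigma y\|_1\ge c_0^ph^{p/2}\|y\|_2\qquad(y\in\mathbb R^{h^p}).\tag{8}$$

Call a Kronecker product of $p$ tridiagonal orthogonal matrices of order $h$ a *step*. By the second fact, $2h$ steps lead from any $O_\sigma$ to any other. Hence there are orthogonal matrices $W_1,\dots,W_L$ such that each $W_{j+1}W_j^\top$ is a step and each $O_\sigma$ occurs at least $h$ times.

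Split a vector on the box into slices $x_1,\dots,x_L\in\mathbb F^{h^p}$, and define $A_0$ by
$$x^{\mathsf H}A_0x=\sum_{j=1}^{L-1}\|x_{j+1}-W_{j+1}W_j^\top x_j\|_2^2 .$$
The diagonal blocks of $A_0$ are multiples of the identity. The other nonzero blocks are negated steps and their transposes, and couple consecutive slices. Thus $A_0$ conforms to the stencil.

The substitution $x_j=W_jy_j$ turns $A_0$ into $h^p$ copies of the Laplacian of a path with $L$ vertices. The eigenvalues of this Laplacian are $4\sin^2(j\pi/2L)\ge4j^2/L^2$ for $0\le j<L$. This proves the first three assertions.

A real null vector has the form $x_j=W_jy$, so $\|x\|_2=\sqrt L\,\|y\|_2$. Put $\gamma=c_0^p/(6\cdot2^p)$. By (8),
$$\|x\|_1\ge h\,c_0^ph^{p/2}\|y\|_2=2\gamma\sqrt{Lh^p}\,\|x\|_2 .$$
On the other hand, $\|x\|_1\le\sqrt{|S|}\,\|x\|_2+\sqrt{Lh^p}\,\|x_{S^c}\|_2$. Since $|S|\le\gamma^2Lh^p$, we obtain (7). For a complex null vector, apply (7) to its real and imaginary parts. ∎

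### 5.2 The threshold

**Theorem 10.** *Let $d\ge2$. There are constants $c,C>0$, depending only on $d$, such that the following holds for $1\le s\le cn$ and $\omega\ge1$. We have $\phi_s(G_{m,d})\le dn/s^{1/d}$, and some real $B\in\mathcal P(G_{m,d})$ satisfies*
$$\kappa_2(B)\le C\omega s^{2/d},\qquad k_s(B,\omega)\le n-\frac{cn}{s^{1/d}} .$$

*Proof.* For the bound on $\phi_s$, delete all points that have a coordinate divisible by $\lfloor s^{1/d}\rfloor+1$.

For the second assertion, put $h=\lceil(s/\gamma^2)^{1/d}\rceil\ge2$, and take $L$ as in Lemma 9. Then $L=O(s^{1/d})$, and $L\le m$ if $c$ is small enough. Place $\lfloor m/L\rfloor\lfloor m/h\rfloor^{d-1}$ disjoint copies of the box in $[m]^d$. Let $A$ be the direct sum of a copy of $A_0$ on each box and the identity on the remaining points.

The nullity $r$ of $A$ is at least $n/(2^dL)$. Since $2^d\le L/2$, we have
$$\operatorname{tr}A^\dagger\le\tfrac12rL^2+n\le rL^2 .$$
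Inequality (7), applied box by box, holds for all $x\in\ker A$ and $|S|\le s$.

Let $P$ be the orthogonal projector onto $\ker A$. If $u$ is supported on a set $S$ with $|S|\le s$, then $Pu$ and $-(I-P)u$ agree outside $S$. Hence
$$\gamma\|Pu\|_2\le\|(I-P)u\|_2.\tag{9}$$

Set $B=A+\tau I$ with $\tau=\gamma^2/(4\omega L^2)$. Then $\kappa_2(B)\le5/\tau=O(\omega s^{2/d})$. Suppose that $U$ has $k\ge n-r/2$ columns, all $s$-sparse, and satisfies (2). The upper bound in (2) implies $UU^{\mathsf H}\preceq\omega B^{-1}$, so
$$\|(I-P)U\|_{\mathsf F}^2\le\omega\operatorname{tr}A^\dagger\le\omega rL^2 .$$
The space $\{y:Uy\in\ker A\}$ has dimension at least $r/2$. Each unit vector $y$ in it satisfies $1\le y^{\mathsf H}U^{\mathsf H}BUy=\tau\|PUy\|_2^2$. Therefore
$$\gamma^2\|PU\|_{\mathsf F}^2\ge\frac{\gamma^2r}{2\tau}=2\omega rL^2 .$$
The last two bounds contradict (9). Thus $k_s(B,\omega)<n-r/2$, and the claim follows after decreasing $c$ if necessary. ∎

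For fixed $\omega$ these matrices have condition number $O(m^2)$, the order of that of the discrete Laplacian. The next result shows that the bound $C\omega s^{2/d}$ is sharp for nearly orthonormal bases. It is a standard application of polynomial approximation, in the manner of [6].

**Theorem 11.** *Let $B\in\mathcal P(G_{m,d})$, $\omega\ge2$, and $\theta=1+2\kappa_2(B)/\omega$. If $s\ge(4\sqrt\theta+1)^d$, then $k_s(B,\omega)=n$.*

*Proof.* Scale $B$ so that its smallest eigenvalue is one, and put $B'=\frac2\omega B+(1-\frac2\omega)I$. The spectrum of $B'$ lies in $[1,\theta]$, and $B'\preceq B\preceq\frac\omega2B'$.

Let $\ell=\lceil2\sqrt\theta\rceil$. For $\xi\ge0$, let $\rho_\xi$ be the Chebyshev polynomial of degree $\ell$ for $[1,\theta]$, normalized by $\rho_\xi(-\xi^2)=1$. On this interval, $|\rho_\xi|\le2e^{-2\ell/\sqrt\theta}\le1/6$. The function
$$q(x)=\frac2\pi\int_0^\infty\frac{1-\rho_\xi(x)}{x+\xi^2}\,d\xi$$
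is a polynomial of degree less than $\ell$. Since $\frac2\pi\int_0^\infty(x+\xi^2)^{-1}d\xi=x^{-1/2}$, it satisfies $|\sqrt x\,q(x)-1|\le1/6$ on $[1,\theta]$.

Hence $U=\frac65q(B')$ obeys $I\preceq U^{\mathsf H}B'U\preceq2I$, which implies (2). Each column of $U$ has at most $(2\ell-1)^d\le s$ nonzero entries. ∎

Together, Theorems 10 and 11 describe a threshold. Let $\omega\ge2$, and let $s\le cn$ be larger than a constant that depends on $d$. If $\kappa_2(B)$ is below a small multiple of $\omega s^{2/d}$, then a complete $s$-sparse basis satisfying (2) exists. At a large multiple of this value, some matrices already force a loss of order $n/s^{1/d}$. Algorithm 1 loses no more than this order, for every $B$ and with exact orthonormality.

## 6 Concluding remarks

We have studied how far the freedom in the span of the initial basis can reduce its number of nonzero entries. In the worst case over $B$, principal submatrices give the largest $s$-sparse basis for every chordal graph. Their loss is optimal up to the factor $110t$ for element structures of width $t$. For the $3^d$-point stencil with $s\le cn$, it is optimal up to a factor depending on $d$.

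For an arbitrary graph we have proved only the factor $s+1$ of Lemma 2. In particular, linear triangular elements on unstructured meshes do not satisfy (E2), and Theorem 8 does not apply to them.

We do not know whether $\operatorname{def}_s(G,1)=\phi_s(G)$ for every graph. Witnesses alone cannot prove this. For the five-cycle, $\phi_1=3$. A witness for $s=1$ is the Gram matrix of five nonzero vectors that are orthogonal along the complementary five-cycle. Such vectors cannot lie in a plane, so $\psi_1\le2$.

## Appendix—Proof of Lemma 6

The argument adapts the three spanning trees in Jaeger's proof of the eight-flow theorem [14] to prescribed demands, as in the theory of group connectivity [15]. We use the theorem of Nash-Williams and Tutte that a $6$-edge-connected multigraph has three edge-disjoint spanning trees [7].

Orient the edges of $\Gamma$ arbitrarily. Call a function $f$ from the edges to $\mathbb R/\mathbb Z$ *feasible* if its net inflow at each node $a$ equals $w_a$ modulo one. Since $w(N)$ is an integer, any values prescribed outside a spanning tree extend to a feasible function.

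A feasible $f$ defines a system of shares: give the head of $e$ a representative of $f(e)$ in $[0,1]$, and give the tail the rest. This system satisfies (a). Both shares of $e$ are at least $\|f(e)\|$, the distance from $f(e)$ to the nearest integer. It remains to choose $f$ so that (b) holds.

We first construct three spanning trees. Call two edges that are not bridges *equivalent* if they lie on the same cycles. Two distinct such edges are equivalent exactly when they form a cut. Choose one representative from each class, and let $F$ consist of all other edges, including the bridges.

Every cycle contains a representative, so $F$ is a forest. The cuts of the contraction $\Gamma/F$ are the cuts of $\Gamma$ that consist of representatives. Each of them has at least three edges. After doubling all edges of $\Gamma/F$, we can therefore find three edge-disjoint spanning trees. Adding $F$ to each gives spanning trees $\Theta_1,\Theta_2,\Theta_3$ of $\Gamma$ such that every representative lies outside at least one of them.

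We now construct $f$ in three stages.

1. Take the feasible function that equals $1/2$ on all edges outside $\Theta_1$.
2. Consider the edges outside $\Theta_2$ with $\|f(e)\|<1/6$. The symmetric difference of their fundamental cycles is a subgraph with even degrees, and it contains no other edge outside $\Theta_2$. Decompose it into cycles, and send $1/3$ around each cycle. The function stays feasible. Now $\|f(e)\|\ge1/6$ for every edge outside $\Theta_1$ or outside $\Theta_2$.
3. Repeat the second stage with $\Theta_3$, using the threshold $1/18$ and the amount $1/9$. Since $1/6-1/9=1/18$, every representative now satisfies $\|f(e)\|\ge1/18$.

Let $e'$ be a different edge equivalent to a representative $e$. The cut $\{e,e'\}$ has a side $Y$ with $w(Y)\le1/27$. Summing the inflows over $Y$ gives $\pm f(e)\pm f(e')\equiv w(Y)$. Hence
$$\|f(e')\|\ge\frac1{18}-\frac1{27}=\frac1{54}.$$
Every edge that is not a bridge therefore gives at least $1/54$ to both ends.

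Finally, consider a bridge. It has a side $Z$ with $w(Z)\le1/27$, which we call *light*. The other side has weight at least $26/27$, and we call it *heavy*. The inflow into $Z$ is congruent to $w(Z)$. We may thus give the share $w(Z)$ to the end in $Z$, and at least $26/27$ to the other end.

Suppose that a connected set $Y$ lies on the light side of two distinct bridges $e,e'\in\partial Y$. The heavy side of $e'$ is connected, does not contain $e$, and is joined to $Y$ by $e'$. It is then contained in the light side of $e$, which is impossible. So at most one edge of $\partial Y$ gives less than $1/54$ to its end in $Y$. This proves (b). ∎
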